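# 1-Bit Compressed Sensing With L Adaptive Rounds: Optimal Error Rates Against Arbitrary Measurements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Adaptive dithers make the error of 1-bit compressed sensing decay exponentially for exactly sparse signals. This paper determines what each round of adaptivity achieves when the structure is only approximate. For $n\times d$ matrices of effective rank $s$, with $n\le d$, the best uniform error after $L$ rounds of $m$ binary measurements is
$$(sd/m)^{\frac13+\frac19+\cdots+\frac1{3^L}}$$
in the compressed regime, up to powers of $L\log(nd)$. The lower bound holds even when all sensing vectors and dithers are designed adaptively. For $L=1$ the bounds match up to constants, so no hyperplane arrangement improves the exponent $1/3$. We prove the corresponding law for all Schatten-$p$ classes with $p\le1$ and for generic redundant dictionaries. For Gaussian sensing vectors, an explicit recursion gives the optimal error on every symmetric convex class, including the L1-TV class.

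**INDEX TERMS** 1-bit compressed sensing, adaptivity, lower bounds, low-rank matrices, total variation.

## I. INTRODUCTION

1-bit compressed sensing [1], [2] reconstructs a structured signal $x$ from comparator outputs
$$y_i=\operatorname{sign}(\langle a_i,x\rangle+\tau_i),\tag{1}$$
where $a_i$ is a sensing vector and $\tau_i$ is a dither. For exactly $s$-sparse signals, $m$ nonadaptive measurements give an error of order $s/m$ up to logarithms [2]. Baraniuk et al. [3] obtain exponential decay by measuring in rounds and centering the dithers at the previous estimate. Foucart and Lynch [4] do the same for low-rank matrices.

Approximate structure is usually modeled by an L1 ball or a nuclear norm ball. For Gaussian measurements, the error exponent has improved from $1/5$ [5] to $1/3$ [6], [7], [8]. The same exponent governs distance-preserving Gaussian tessellations [9]. Chen, Mazumdar and Yuan [10] recently proved its optimality for recovering approximately sparse vectors from standard random designs. These lower bounds concern one round of random measurements. For arbitrary measurements, counting the possible outputs only shows that the exponent is at most $1/2$.

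Hou and Liu [11] apply adaptivity to approximate structure. For signals with bounded L1-norm and total variation (TV), they prove the exponent $1/4$ for one round. They then give an adaptive scheme whose error shrinks geometrically. Its batch sizes, however, depend on the smallest nonzero entries of the signal and of the iterates. They also ask about sparsity under general linear transforms. Their work raises a basic question: with a fixed number of measurements per round, how much does each round gain?

We answer this question as follows.

- For approximately low-rank matrices, round $l$ adds exactly $\left(\frac{2-p}{2+p}\right)^l$ to the optimal error exponent, where $p$ is the Schatten index (Theorem 7). The lower bound holds against all adaptive measurements. To our knowledge it is new even for one round.
- For Gaussian sensing vectors with adaptive dithers, we find the optimal error on every symmetric convex class, and hence for any linear transform (Theorem 5).
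- We obtain the exponent $(1-3^{-L})/2$ for the L1-TV class under Gaussian measurements, and for generic dictionaries under arbitrary measurements (Theorems 10 and 12).

The upper bounds combine the recentering of [3] with tessellation arguments as in [6], [7], [8]. The main work is the lower bound, because a scheme may choose sensing vectors that exploit everything learned so far. We record that knowledge in a quadratic form and use a comparison principle that holds for every such form (Lemma 3). Its use of hypercontractivity is inspired by the sampling theorem of Klartag and Regev [12]. A similar doubly logarithmic number of rounds appears in batched bandits [13].

Section II fixes notation and states the lemmas. Section III presents the main results, Section IV gives two applications, and Section V concludes. All proofs are in the Appendix.

## II. NOTATIONS AND PRELIMINARY

### A. NOTATIONS

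We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbb B$ for its unit ball, and $\|X\|_{S_p}$ for the $\ell_p$ quasi-norm of the singular values. The Gaussian width of $T$ is $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$. The constants $c,C>0$ may change between occurrences and depend only on the parameters $b$ and $p$.

An *$L$-round scheme* takes at most $m$ measurements (1) per round and then outputs an estimate. The pairs $(a_i,\tau_i)$ may depend arbitrarily on the bits of earlier rounds. The *uniform error* of a scheme on $K$ is $\sup_{x\in K}|\hat x-x|$. Its infimum over all schemes is $\mathcal E_L(K,m)$.

In a *Gaussian scheme*, as in [3] and [11], round $l$ uses the rows of a fresh standard Gaussian matrix $A^{(l)}$. Its dithers may be any measurable functions of $A^{(1)},\dots,A^{(l)}$, the earlier bits and an independent random seed.

A compact set $K\ne\{0\}$ is *admissible* if $tK\subset K$ for $|t|\le1$ and $K+K\subset bK$ for some $b\ge2$. Put
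$$\rho_0=\max_{x\in K}|x|,\qquad w(\varepsilon)=w(K\cap\varepsilon\mathbb B),\qquad \Delta(\varepsilon)=w(\varepsilon)^2/\varepsilon^2 .$$
Then $w$ is nondecreasing and $\Delta$ is nonincreasing, so both are continuous. Moreover, $\Delta\ge2/\pi$ on $(0,\rho_0]$.

For $0<p\le1$, put
$$\alpha=\frac1p-\frac12,\qquad q=\frac{\alpha}{1+\alpha}=\frac{2-p}{2+p},\qquad \gamma_L=q+\cdots+q^L=\alpha(1-q^L).$$

### B. PRELIMINARIES

We use five standard facts.

**(F1)** (Gordon [14], with Gaussian concentration.) Let $G$ be a standard Gaussian matrix, $\mathcal U$ a set of unit vectors, and $T\subset R\mathbb B$. Each of the following holds with probability at least $1-e^{-t^2/2}$:
$$\sup_{u\in\mathcal U}\sup_{z\in T}\langle u,Gz\rangle\le w(T)+R(w(\mathcal U)+t),$$
$$\inf_{u\in\mathcal U}\sup_{z\in T}\langle u,Gz\rangle\ge w(T)-R(w(\mathcal U)+t).$$

**(F2)** (Šidák [15].) The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

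**(F3)** (Hypercontractivity [16].) If $g,g'$ are $\varrho$-correlated standard Gaussian vectors, then $\mathbb P(g,g'\in S)\le\mathbb P(g\in S)^{2/(1+|\varrho|)}$.

**(F4)** (See [17].) A set $T$ contains a $t$-net of size at most $\exp(Cw(T)^2/t^2)$. For $r\le n/4$, an $n\times r$ matrix with independent $N(0,1/n)$ entries has all singular values in $[1/4,2]$ with probability at least $1-2e^{-cn}$.

**(F5)** (Warren [18] and the VC inequality [17].) Consider a family of events defined by one polynomial inequality of degree at most $k$ in $V$ real parameters. For $N$ independent samples, the expected largest deviation of frequency from probability is at most $C\sqrt{V\log(2k)/N}$.

The four lemmas below are proved in Appendix A. The first describes one round of refinement. Measurements *resolve* $(\rho,\varepsilon)$ if they distinguish $u$ from $u+h$ whenever $u\in bK\cap\rho\mathbb B$, $h\in bK$ and $|h|=\varepsilon$.

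*Lemma 1:* Let $K$ be admissible, $0<\varepsilon\le\rho\le\rho_0$ and $m\ge4$.

(i) If $m\ge C\Delta(\varepsilon)\rho/\varepsilon$, some $m$ measurements resolve $(\rho,\varepsilon)$.

(ii) If $m\ge C(\log m)^2\Delta(\varepsilon)\rho/\varepsilon$, independent $a_i\sim N(0,I)$ and $\tau_i\sim N(0,\rho^2)$ do so with probability at least $1-m^{-3}$.

*Lemma 2:* Let $K$ be admissible and convex, and let $0<\varepsilon\le\rho_0$. Let $A$ be a standard Gaussian matrix with at most $N$ rows, where $N\ge4$. With probability at least $1-2N^{-3}$, for every set $S$ of at most $c\Delta(\varepsilon)/\log N$ rows there is $h\in2K$ with
$$|h|\ge\varepsilon,\qquad A_Sh=0,\qquad \|Ah\|_\infty\le6\varepsilon\sqrt{\log N}.$$

Now let signals lie in $\mathbb R^{n\times d}$. Let $Q$ be a nonnegative quadratic form on this space and let $U\in\mathbb R^{n\times r}$. Write $Q_U$ for the symmetric operator on $\mathbb R^{r\times d}$ that represents $W\mapsto Q(UW)$, and define
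$$v_Q(U,A)=\max\{\langle A,UW\rangle:\ |W|^2+Q(UW)\le1\}.\tag{2}$$
Equivalently, $v_Q(U,A)^2=\langle U^TA,(I+Q_U)^{-1}U^TA\rangle$. This is the variance of $\langle A,UW\rangle$ when $W\sim N(0,(I+Q_U)^{-1})$.

Given a distribution $\nu$ on $\mathbb R^n$, let $U_r$ have $r$ independent columns drawn from $\nu$. For an integer $H\ge1$, call $\nu$ *$H$-generic* if the following hold for all $r\le n/4$:

- **(G1)** $\mathbb E_\nu|u|^2\le2$.
- **(G2)** $\sigma_{\min}(U_r)\ge1/4$ with probability at least $0.98$.
- **(G3)** For all $Q$, all $A\ne0$, and independent $U_r$ and $U_{Hr}$,
$$\mathbb P\big(v_Q(U_r,A)\ge2v_Q(U_{Hr},A)\big)\le1/(nd).$$

*Lemma 3:* For $n\ge C$ there is $H\le C\log^3(nd)$ with the following properties.

(i) The distribution $N(0,I/n)$ is $H$-generic.

(ii) For $d=1$, the uniform distribution on $n^9$ independent $N(0,I/n)$ vectors is $H$-generic with probability tending to one as $n\to\infty$.

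The last lemma constructs two signals that a given scheme cannot distinguish.

*Lemma 4:* Let $\nu$ be $H$-generic, $s\ge1$ an integer, $n\ge3$ and $\eta>0$. Put $\beta=3L\sqrt{\log(nd)}$ and $\bar r=64L\beta m/d$, and assume $s\le\bar r\le n/8$. There are integers $s=r_0\le\cdots\le r_L$ such that the numbers $\varepsilon_l=\eta(s/r_l)^\alpha$ satisfy
$$\varepsilon_L\ge c\eta(s/\bar r)^{\gamma_L},\tag{3}$$
and such that every $L$-round scheme admits matrices $Z_l=V_lW_l$, $0\le l\le L$, with these properties:

(i) $V_l$ has at most $Hr_l$ columns, all in the support of $\nu$.

(ii) $|W_l|,|Z_l|\le10\sqrt H\varepsilon_l$, and $|Z_L|\ge\varepsilon_L/8$.

(iii) The two signals $Z_0+\cdots+Z_{L-1}\pm Z_L$ produce the same bits.

## III. MAIN RESULTS

We first analyze adaptive dithers on a general class. We then show that, for matrix classes, no choice of measurements does substantially better.

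### A. GENERAL SIGNAL CLASSES

For $M>0$, start from $\rho_0$ and define $\rho_l=\rho_l(M)$ by
$$\rho_l=\max\{\varepsilon\in(0,\rho_{l-1}]:\ M\varepsilon/\rho_{l-1}\le\Delta(\varepsilon)\}.\tag{4}$$
If the signal is known to accuracy $\rho_{l-1}$, about $M\varepsilon/\rho_{l-1}$ of $M$ random hyperplanes are informative at scale $\varepsilon$. The recursion compares this number with the effective dimension at that scale.

Note that $\rho_l/\rho_{l-1}\ge\min\{1,2/(\pi M)\}$. If $\rho_l<\rho_{l-1}$, the constraint in (4) is an equality at $\rho_l$.

> **Algorithm 1** Adaptive Quantization and Recovery
>
> **Input:** $K$ and radii $\rho_0\ge\cdots\ge\rho_L$. Set $x_0=0$.
>
> **For** $l=1,\dots,L$:
> 1. If $\rho_l=\rho_{l-1}$, set $x_l=x_{l-1}$ and skip this round.
> 2. Take $(a_i,\tau_i)$ from Lemma 1 with $(\rho,\varepsilon)=(\rho_{l-1},\rho_l)$.
> 3. Observe $y_i=\operatorname{sign}(\langle a_i,x-x_{l-1}\rangle+\tau_i)$.
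> 4. Let $x_l$ be any point of $K$ that gives the same bits.
>
> **Output:** $x_L$.

*Theorem 5:* Let $K$ be admissible and $m\ge4$.

(a) $\mathcal E_L(K,m)\le\rho_L(cm)$.

(b) With Gaussian measurements, Algorithm 1 has uniform error at most $\rho_L(cm/\log^2m)$ with probability at least $1-Lm^{-3}$.

(c) If $K$ is convex, every Gaussian scheme has, with probability at least $0.9$, uniform error at least
$$\frac{\rho_L(\Lambda m)}{2L+2},\qquad\text{where }\Lambda=CL^3\log^3(Lm).$$

Appendix B contains the proofs of all theorems.

*Remark 6:* For convex $K$, step 4 is a convex feasibility problem. The theorem covers $\{x\in\mathbb B:\|\Psi x\|_1\le R_1,\ \|x\|_{TV}\le R_2\}$ for every matrix $\Psi$, which is the setting proposed in [11].

### B. ARBITRARY MEASUREMENTS

For integers $1\le s\le n\le d$ with $n\ge3$, consider
$$\mathbb M_{p,s}=\{X\in\mathbb R^{n\times d}:\ |X|\le1,\ \|X\|_{S_p}\le s^\alpha\}.$$
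It contains every matrix of rank at most $s$ in $\mathbb B$. For $p=1$ it is the usual class of matrices of effective rank $s$. The following is our main result.

*Theorem 7:* Let $0<p\le1$ and $m\ge4$.

(a) $\mathcal E_L(\mathbb M_{p,s},m)\le(Csd/m)^{\gamma_L}$.

(b) If $sd\le m\le c\,nd/(L^2\sqrt{\log(nd)})$, then
$$\mathcal E_L(\mathbb M_{p,s},m)\ge\frac{c}{(L\log(nd))^{4/p}}\left(\frac{sd}m\right)^{\gamma_L}.$$

(c) If $sd\le m\le c\,nd$, then $\mathcal E_1(\mathbb M_{p,s},m)\ge c\,(sd/m)^{\frac{2-p}{2+p}}$.

*Remark 8:* Part (a) adapts only the dithers, so adapting the sensing vectors does not improve the exponent. For $p=1$ the exponents are $\frac13,\frac49,\frac{13}{27},\dots$

Put $\mu=m/(sd)$. For $p=1$, the error $O(\mu^{-1/2})$ is reached after $\lceil\log_3\log\mu\rceil$ rounds. If $\mu\ge(nd)^c$ in the range of (b), reaching it up to a fixed power of $\log(nd)$ requires $(1-o(1))\log_3\log\mu$ rounds. As $p\to0$ we have $\gamma_L\to L$, in agreement with the exponential decay in [3] and [4].

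*Remark 9:* Plan and Vershynin [19] studied how many hyperplanes cut a set into cells of diameter $\varepsilon$. By the proof of Theorem 5(a), $O(1+w(K)^2/\varepsilon^3)$ suffice for every symmetric convex $K\subset\mathbb B$. Since $w(\mathbb M_{1,s})^2\le4sd$, Theorem 7(c) shows that this order is optimal in the worst case among all arrangements, random or designed.

## IV. APPLICATIONS

In this section $p=1$, so $\gamma_L=(1-3^{-L})/2$. We assume $m\ge4$.

### A. APPLICATION TO L1-TV SIGNALS

Let $D$ be the first difference operator, $1\le s_2\le s_1\le n$ and $\bar s=\sqrt{s_1s_2}$. Consider
$$K_{\rm TV}=\{x\in\mathbb R^n:\ |x|\le1,\ \|x\|_1\le\sqrt{s_1},\ \|Dx\|_1\le2\sqrt{s_2}\}.$$

*Theorem 10:* With Gaussian measurements, Algorithm 1 has uniform error at most $(C\bar s\log(2n)\log^2m/m)^{\gamma_L}$ on $K_{\rm TV}$, with probability at least $1-Lm^{-3}$. If $\bar s\le m\le cn\sqrt{s_2/s_1}/\Lambda$, every Gaussian scheme has, with probability at least $0.9$, uniform error at least
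$$c\,(L\log(Lm))^{-3}(\bar s/m)^{\gamma_L}.$$

*Remark 11:* Let $\mathbb V$ be the class used in [11], consisting of the $x\in\mathbb B$ with $\|x\|_1\le\sqrt{s_1}|x|$ and $\|Dx\|_1\le2\sqrt{s_2}|x|$. For $s_1\ge4$, the triangle inequality gives
$$\tfrac12e_1+\tfrac18K_{\rm TV}\subset\mathbb V\subset K_{\rm TV}.$$
Dithers absorb translations, so both bounds apply to $\mathbb V$. In this regime, geometric decay therefore cannot hold uniformly with a fixed batch size. This does not contradict [11, Theorem 10], whose batch sizes depend on the signal.

### B. APPLICATION TO DICTIONARY-SPARSE SIGNALS

For a dictionary $\Phi$, let $K_{\Phi,s}=\{\Phi z:\|z\|_1\le\sqrt s\}\cap\mathbb B$. One-bit recovery of dictionary-sparse signals was studied in [20].

*Theorem 12:* Let $\Phi\in\mathbb R^{n\times n^9}$ have independent $N(0,1/n)$ entries. With probability tending to one, for all positive integers $s,L,m$ with $s\le m\le cn/(L^2\sqrt{\log n})$,
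$$\frac{c}{(L\log n)^4}\left(\frac sm\right)^{\gamma_L}\le\mathcal E_L(K_{\Phi,s},m)\le\left(\frac{Cs\log n}m\right)^{\gamma_L}.$$

## V. CONCLUSION AND FUTURE WORK

For the approximately structured classes considered here, the gain from successive adaptive rounds decreases geometrically. We found the optimal exponents against arbitrary measurements for matrices and generic dictionaries. For Gaussian measurements we found the optimal error on every symmetric convex class.

Three limitations remain. Logarithmic gaps persist for $L\ge2$. The lower bounds concern uniform recovery, and do not address randomized guarantees for one fixed signal. Finally, coordinate vectors violate (G3), so the lower bound of Theorem 10 is claimed only for Gaussian schemes.

## APPENDIX

### A. PROOFS OF THE PROPOSED LEMMAS

*Proof of Lemma 1:* The sets of permitted $u$ and $h$ have widths at most $b\rho\sqrt{\Delta(\varepsilon)}$ and $b\varepsilon\sqrt{\Delta(\varepsilon)}$, respectively.

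(i) Let $G$ be Gaussian with $k=\lceil C\Delta(\varepsilon)\rceil$ rows. By (F1), with positive probability all permitted $u,h$ satisfy
$$|Gu|\le2\sqrt k\rho,\qquad|Gh|\le2\sqrt k\varepsilon,\qquad\|Gh\|_1\ge k\varepsilon/2.$$
For the last bound, apply (F1) to $G^T$ with $T=[-1,1]^k$.

By Cauchy–Schwarz, at least $k/64$ indices have $|(Gh)_i|\ge\varepsilon/4$. At most $k/100$ have $|(Gu)_i|>20\rho$. Use every row of $G$ with every dither in $(\varepsilon/8)\mathbb Z\cap[-21\rho,21\rho]$. These measurements resolve $(\rho,\varepsilon)$, and there are at most $337k\rho/\varepsilon$ of them.

(ii) Put $\delta=c\varepsilon/\sqrt{\log m}$. For $z\in bK$ and $t\ge\delta$, the set $bK\cap(z+2t\mathbb B)$ has width at most $b^2w(t)$. Also $w(t)/t\le w(\varepsilon)/\delta$. Since $\rho/\varepsilon\le m$, applying (F4) at $O(\log m)$ dyadic scales gives $\delta$-nets of the two permitted sets, each of size at most $\exp(C\Delta(\varepsilon)\log^2m)$.

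For fixed $u,h$, consider the event
$$\langle a,h\rangle\ge\varepsilon,\qquad|\langle a,u\rangle|\le3\rho,\qquad\langle a,u\rangle+\tau\in[-2\varepsilon/3,-\varepsilon/3].$$
Conditioning on $a$ shows that its probability is at least $c_0\varepsilon/\rho$. Put $k=c_0m\varepsilon/(2\rho)$. By Chernoff's inequality and a union bound, with probability at least $1-m^{-4}$ every net pair is separated with margin $\varepsilon/3$ by at least $k$ measurements.

Net errors lie in $T=b^2K\cap\delta\mathbb B$. Put $j=\lceil k/2\rceil$ and apply (F1) to the $j$-sparse unit vectors. With probability at least $1-m^{-4}$,
$$\sup_{z\in T}\max_{|S|=j}|A_Sz|\le b^2w(\varepsilon)+C\delta\sqrt{j\log m}<\varepsilon\sqrt j/6 .$$
Thus each of the two net errors changes fewer than $k/2$ measurements by $\varepsilon/6$ or more. At least one separating measurement survives. □

*Proof of Lemma 2:* Fix $z_0\in K$ with $|z_0|=\varepsilon$, and put $R=3\varepsilon\sqrt{\log N}$. With probability at least $1-N^{-3}$ we have $\|Az_0\|_\infty\le R$. Put $k=c\Delta(\varepsilon)/\log N$. If $k<1$, take $h=z_0$.

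Otherwise let $T=K\cap\varepsilon\mathbb B\cap z_0^\perp$. By convexity and symmetry, the projection of $K\cap\varepsilon\mathbb B$ onto $z_0^\perp$ lies in $2T$. Hence $w(T)\ge(w(\varepsilon)-\varepsilon)/2\ge w(\varepsilon)/4$.

The set $\mathcal U$ of unit vectors with $\|u\|_1\le2\sqrt k$ has width at most $4\sqrt{k\log N}$. For small $c$, (F1) gives, with probability at least $1-N^{-3}$,
$$\max_{z\in T}\langle u,Az\rangle\ge2R\sqrt k\qquad\text{for all }u\in\mathcal U.$$
Consequently, for $|S|\le k$ and every unit vector $u$,
$$\max_{z\in T}\langle u,A(z_0+z)\rangle+2R\|u_{S^c}\|_1\ge0.$$
For $u\in\mathcal U$ this follows from $|\langle u,Az_0\rangle|\le2R\sqrt k$. For other $u$, take $z=0$ and use $\|u_{S^c}\|_1\ge\|u\|_1/2$.

The left side is the support function of the compact convex set $A(z_0+T)+\{y:y_S=0,\ \|y\|_\infty\le2R\}$. This set therefore contains $0$, which gives the required $h=z_0+z$. □

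*Proof of Lemma 3:* (i) Property (G1) is immediate, and (G2) follows from (F4). For (G3), fix $Q,A,r$ and write $v(U)=v_Q(U,A)$. Put $\delta=1/(4nd)$, and choose a quantile $t$ with
$$\mathbb P(v(U_r)>t)\le\delta\le\zeta:=\mathbb P(v(U_r)\ge t).$$
Let $k=\lceil2\log^2(1/\delta)\rceil$ and take independent copies $U^1,\dots,U^k$ of $U_r$. For $\xi\in\{\pm1\}^k$, put $U^\xi=k^{-1/2}\sum_i\xi_iU^i$. The map $W\mapsto(\xi_iW/\sqrt k)_{i\le k}$ is an isometry, so (2) gives
$$v([U^1,\dots,U^k])\ge\max_\xi v(U^\xi).\tag{5}$$

Let $F$ be the fraction of $\xi$ with $v(U^\xi)\ge t$. Then $\mathbb EF=\zeta$. The matrices $U^\xi$ and $U^{\xi'}$ have correlation $\varrho=\langle\xi,\xi'\rangle/k$. Averaging (F3) over $\xi,\xi'$ yields
$$\mathbb EF^2\le\zeta^2\,\mathbb E e^{2|\varrho|\log(1/\zeta)}\le2\zeta^2e^{2\log^2(1/\zeta)/k}\le2e\zeta^2 .$$
Thus $\mathbb P(F>0)\ge1/6$, and the left side of (5) is at least $t$ with probability at least $1/6$.

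Appending columns cannot decrease $v$. With $H=k\lceil6\log(1/\delta)\rceil$, independent repetition gives $\mathbb P(v(U_{Hr})<t)\le\delta$. Since $v(U_{Hr})>0$ almost surely, (G3) holds with the stronger bound $1/(2nd)$.

(ii) Fix $r\le n/4$ and put $k=(H+1)r=O(n\log^3n)$. Square the inequality in (G3) and clear the positive determinants in the denominators. The result is a polynomial inequality of degree at most $k+2$ in the at most $2n^2$ parameters $(Q,A)$.

Consider its frequency among ordered $k$-tuples of distinct sample vectors. This is the average, over permutations of the sample, of its frequency among $\lfloor n^9/k\rfloor$ disjoint tuples. Disjoint tuples are independent. By (F5) and Jensen's inequality, the expected largest deviation from the Gaussian probability is
$$O\big(\sqrt{n^2k\log n/n^9}\big)=o(n^{-2}).$$
Sampling with replacement changes each probability by at most $k^2/n^9$. Summing over $r$ and applying Markov's inequality, all deviations are at most $1/(2n)$ with probability tending to one. The stronger bound in (i) now gives (G3).

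For $r=\lfloor n/4\rfloor$, the expected failure probability in (G2) is at most $2e^{-cn}+n^{-7}$. Markov's inequality gives (G2) for this $r$, and hence for smaller $r$. Finally, with probability tending to one all sample vectors have norm at most $\sqrt2$, which gives (G1). □

*Proof of Lemma 4:*

**Step 1: the ranks.** Set $r_0=s$ and
$$r_{l+1}=J_lr_l,\qquad J_l=\lceil(\bar r/r_l)^{1/(1+\alpha)}\rceil.$$
By induction, $r_l\le2\bar r\le n/4$ and $r_{l+1}/\bar r\le2(r_l/\bar r)^q$. Hence $r_L/\bar r\le2^{1+\alpha}(s/\bar r)^{q^L}$, which proves (3). Put $\sigma_l=\varepsilon_l/\sqrt{r_ld}$. The hypotheses also give $Lm\le nd/512$.

For $B\succeq0$, define $\operatorname{df}(B)=\operatorname{tr}(I-(I+B)^{-1})$. This is monotone in $B$. By the Sherman–Morrison formula, adding $zz^T$ increases it by
$$\frac{z^T(I+B)^{-2}z}{1+z^T(I+B)^{-1}z}.$$
Applying this repeatedly gives
$$\operatorname{df}\Big(B+\sum_iz_iz_i^T\Big)\le\operatorname{df}(B)+\sum_i\min\{1,z_i^T(I+B)^{-1}z_i\}.\tag{6}$$

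**Step 2: the invariant.** After round $l$, the matrices $Z_0,\dots,Z_{l-1}$ will be fixed. Write $X_j=Z_0+\cdots+Z_{j-1}$. We answer a measurement $(A,\tau)$ of round $j$ as if the signal were $X_j$, and ensure that its margin $\mu_A=|\langle A,X_j\rangle+\tau|$ is positive. Measurements with $A=0$ carry no information and are ignored. Define
$$Q_l(X)=\sigma_l^2\beta^2\sum_{A\text{ in rounds }1,\dots,l}\frac{\langle A,X\rangle^2}{\mu_A^2}.$$
We maintain the following bound, where $U=U_{r_l}$ is a fresh random matrix:
$$\mathbb E\operatorname{df}\big((Q_l)_U\big)\le\frac l{4L}\,r_ld.\tag{7}$$
It holds for $l=0$ because $Q_0=0$.

A *trial of width* $r\le Hr_l$ draws $U=U_r$, then draws $W\sim N(0,(I+(Q_l)_U)^{-1})$, and sets $Z=\sigma_lUW$. With probability at least $0.96$,
$$|\sigma_lW|,\ |Z|\le10\sqrt H\varepsilon_l,\qquad|\langle A,Z\rangle|\le\frac{\mu_A}{2L}\ \text{ for all }A\text{ in rounds }1,\dots,l.\tag{8}$$
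Indeed, $\mathbb E|\sigma_lW|^2\le H\varepsilon_l^2$, and (G1) gives $\mathbb E|Z|^2\le2H\varepsilon_l^2$. So the first two bounds fail with total probability at most $0.03$. By (2), given $U$, the variable $\langle A,Z\rangle$ is centered Gaussian with standard deviation at most $\mu_A/\beta$. The remaining bounds therefore fail with probability at most $Lm(nd)^{-9/8}\le0.01$.

**Step 3: one round.** Suppose (7) holds for some $l<L$. Our answers determine the measurements of round $l+1$. Run a trial $(U,W,Z)$ of width $Hr_l$, and tentatively set $Z_l=Z$. Write $J=J_l$ and $v=v_{Q_l}$.

To check (7) for $l+1$, draw $U'=[U^1,\dots,U^J]$ independently of the trial, with $J$ independent blocks of width $r_l$. Since $\sigma_{l+1}^2/\sigma_l^2=J^{-1-2\alpha}$, Cauchy–Schwarz gives
$$\frac{\sigma_{l+1}^2}{\sigma_l^2}Q_l\Big(\sum_jU^jW^j\Big)\le\sum_jQ_l(U^jW^j).$$
Thus the old measurements contribute at most $B=\bigoplus_j(Q_l)_{U^j}$ to $(Q_{l+1})_{U'}$. By (6),
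$$\operatorname{df}\big((Q_{l+1})_{U'}\big)\le\sum_j\operatorname{df}\big((Q_l)_{U^j}\big)+\sum_{A\text{ new}}Y_A,\tag{9}$$
where
$$Y_A=\min\Big\{1,\ \frac{\sigma_{l+1}^2\beta^2}{\mu_A^2}\sum_jv(U^j,A)^2\Big\}.$$
Set $Y_A=1$ if $\mu_A=0$. We exclude that case below.

By (G3), outside an event of probability at most $J/(nd)$, we have $v(U^j,A)<2v(U,A)$ for all $j$. Given $U$ with $v(U,A)>0$, the margin has the form
$$\mu_A=\sigma_lv(U,A)\,|g+t|,$$
where $g\sim N(0,1)$ and $t$ is a constant. Put $\theta=2\beta J^{-\alpha}$. Then
$$\mathbb EY_A\le\frac J{nd}+\sup_t\mathbb E\min\Big\{1,\frac{\theta^2}{(g+t)^2}\Big\}\le\frac J{nd}+2\theta .$$
The choice of $J$ gives $J^{-\alpha}\le r_{l+1}/\bar r$. Therefore
$$\mathbb E\sum_{A\text{ new}}Y_A\le\frac{mJ}{nd}+\frac{4m\beta r_{l+1}}{\bar r}\le\frac{r_{l+1}d}{8L}.$$

By Markov's inequality, with probability at least $1/2$ the trial satisfies $\mathbb E_{U'}\sum_AY_A\le r_{l+1}d/(4L)$. Property (G3) also gives $\mathbb P(v(U,A)=0)\le1/(nd)$, so all new margins are positive with probability at least $0.99$.

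Some trial therefore has both properties and satisfies (8). Fix it, with $V_l=U$ and $W_l=\sigma_lW$. Taking the expectation over $U'$ in (9) proves (7) for $l+1$.

**Step 4: the two signals.** After round $L$, run a trial of width $r_L$. By (7), $\mathbb E|W|^2\ge3r_Ld/4$. Also $\mathbb E|W|^4\le3(r_Ld)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(|W|^2\ge r_Ld/4\big)\ge1/12 .$$
Conditions (8) and (G2) fail with total probability at most $0.06<1/12$. Fix a trial satisfying all three, and let it define $Z_L$. Then $|Z_L|\ge\varepsilon_L/8$.

For a measurement of round $j$, the signals $X_L\pm Z_L$ differ from $X_j$ by at most $L$ increments. By (8), each changes the measured value by at most $\mu_A/(2L)$. Both signals therefore give the sign that we answered. By induction on the rounds, the scheme takes exactly these measurements on both signals. □

### B. PROOFS OF THE PROPOSED THEOREMS

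*Proof of Theorem 5:* (a), (b) Run Algorithm 1 with the stated radii. Whenever $\rho_l<\rho_{l-1}$, equality in (4) gives the hypothesis of Lemma 1.

Suppose $|x-x_{l-1}|\le\rho_{l-1}$ but $|x_l-x|>\rho_l$. Put $u=x-x_{l-1}$ and $h=\rho_l(x_l-x)/|x_l-x|$. Both lie in $bK$. The point $x+h$ lies between $x$ and $x_l$, so it gives the same bits as $x$. This contradicts Lemma 1. Induction proves (a), and a union bound over the rounds proves (b).

(c) Condition on the seed. Put
$$N=Lm,\qquad\rho_l=\rho_l(\Lambda m),\qquad\kappa=\frac1{2L+2},\qquad R=6\sqrt{\log N}.$$
Start with $x_0=0$ and some $h_0\in K$ of norm $\rho_0$.

Before round $l$, suppose we have $h_{l-1}\in2K$ of norm at least $\rho_{l-1}$, determined by the earlier matrices. We answer round $l$ at a point $x_l=x_{l-1}+\kappa th_{l-1}$ with $|t|\le1$. Call a measurement of this round *close* if $|\langle a_i,x_l\rangle+\tau_i|\le\kappa LR\rho_l$. Whatever the dithers are, averaging over $t\in[-1,1]$ gives a choice with at most
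$$Y_l=\sum_i\min\Big\{1,\frac{LR\rho_l}{|\langle a_i,h_{l-1}\rangle|}\Big\}$$
close measurements.

The new rows are independent of $h_{l-1}$, and $\mathbb E\min\{1,\theta/|g|\}\le C\theta\log(e+1/\theta)$. Take $\theta=LR\rho_l/\rho_{l-1}\ge1/(\Lambda m)$. By (4), conditionally on the past,
$$\mathbb EY_l\le CLR\log(\Lambda m)\,\Delta(\rho_l)/\Lambda.$$
By the choice of $\Lambda$ and Markov's inequality, $Y_l\le c\Delta(\rho_l)/(L\log N)$ except with probability $1/(20L)$.

Since $\Delta(\rho_j)\le\Delta(\rho_l)$ for $j\le l$, Lemma 2 applies to the first $lm$ rows and all close measurements so far. It gives $h_l\in2K$ with $|h_l|\ge\rho_l$. This vector is orthogonal to the close rows and has inner product at most $R\rho_l$ in absolute value with the others. The total failure probability is at most $1/20+2LN^{-3}<0.1$.

By convexity, both points $x_L\pm\kappa h_L$ lie in $K$. Moving from $x_l$ to either point leaves the close measurements of round $l$ unchanged. It changes the others by at most $\kappa LR\rho_l$, which is less than their margins. The two points thus give identical bits, and one has error at least $\kappa\rho_L$. □

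*Proof of Theorem 7:* We use the standard inequalities
$$\|X+Y\|_{S_p}^p\le\|X\|_{S_p}^p+\|Y\|_{S_p}^p,\qquad\|X\|_{S_p}\le\operatorname{rank}(X)^\alpha|X|.$$

(a) The class is admissible with $b=2^{1/p}$ and $\rho_0=1$. By Hölder's inequality, its members of norm at most $\varepsilon$ have nuclear norm at most $\sqrt s\,\varepsilon^{1-1/(2\alpha)}$. A Gaussian $n\times d$ matrix has expected operator norm at most $2\sqrt d$. Hence $\Delta(\varepsilon)\le4sd\,\varepsilon^{-1/\alpha}$.

Now (4) gives $\rho_l\le(4sd\rho_{l-1}/M)^q$, so $\rho_L\le(4sd/M)^{\gamma_L}$. Apply Theorem 5(a).

(b) For small $c$, the hypotheses imply $n\ge C$ and $s\le\bar r\le n/8$. Apply Lemmas 3(i) and 4 with $\eta=\frac1{10}((L+1)H)^{-1/p}$. Then
$$|Z_l|\le\frac1{L+1},\qquad\|Z_l\|_{S_p}\le(Hr_l)^\alpha\,10\sqrt H\varepsilon_l=\frac{s^\alpha}{(L+1)^{1/p}}.$$
Both indistinguishable signals belong to $\mathbb M_{p,s}$, and one has error at least $\varepsilon_L/8$. The stated bound follows from (3), $\gamma_L\le\alpha$ and $H\le C\log^3(nd)$.

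(c) We use (F2) in the manner of Gluskin [21]. Normalize the nonzero sensing matrices to $|A|=1$. For a small $\eta=\eta(p)$ and a large $C_0$, put
$$r=\big\lceil s(C_0m/(sd))^{1/(1+\alpha)}\big\rceil,\qquad\varepsilon=\eta(s/r)^\alpha.$$
The hypotheses give $r\le n/4$ and $n\ge C$.

Let $U=U_{3s}$ and $U'=U_r$ be independent, with $N(0,1/n)$ entries. Put $X=\eta UW/\sqrt{3sd}$, where $W$ is an independent standard Gaussian matrix.

The variable $n|U^TA|^2$ is a convex combination of $\chi^2_{3s}$ variables. By Jensen's inequality, its reciprocal has mean at most $1/(3s-2)\le1/s$. Conditioning on $U$ shows that the density of $\langle A,X\rangle$ is at most $\sqrt{nd}/\eta$.

Put $\mu_A=|\langle A,X\rangle+\tau|$ and $t_A=\varepsilon|U'^TA|/\sqrt{rd}$, so that $\mathbb Et_A\le\varepsilon/\sqrt{nd}$. The function $\psi(z)=-\log\mathbb P(|g|<|z|)$ is integrable on $\mathbb R$. By independence,
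$$\mathbb E\sum_A\psi(\mu_A/t_A)\le Cm(s/r)^\alpha\le rd/4 .$$
By Markov's inequality and (F4), we can fix $X$ and $U'$ such that this sum is below $rd$, $|X|\le2\eta$, and the singular values of $U'$ lie in $[1/4,2]$.

For $W'\in\mathbb R^{r\times d}$, write $Z=\varepsilon U'W'/\sqrt{rd}$. By (F2), the symmetric convex set
$$\{W':\ |\langle A,Z\rangle|<\mu_A\text{ for all }A\}$$
has Gaussian measure greater than $e^{-rd}$. The centered ball of radius $\sqrt{rd}/5$ has measure at most $(\sqrt e/5)^{rd}<e^{-rd}$. The set therefore contains a point of norm $\sqrt{rd}/5$.

The corresponding $Z$ has rank at most $r$ and satisfies $\varepsilon/20\le|Z|\le\varepsilon$. The signals $X\pm Z$ give the same bits, and they lie in $\mathbb M_{p,s}$ for small $\eta$. Finally, $\varepsilon\ge c(sd/m)^q$. □

*Proof of Theorem 10:* Here $\rho_0=1$. Put $\ell=\lceil\sqrt{s_1/s_2}\rceil$, and split the coordinates into intervals with lengths in $[\ell,2\ell)$. On each interval, subtract the mean of $g$ and sum by parts. This gives
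$$\langle g,x\rangle\le M_1\|x\|_1+M_2\|Dx\|_1,$$
where $M_1$ is the largest absolute interval mean and $M_2$ is the largest absolute centered partial sum. The underlying Gaussian variables have variances at most $1/\ell$ and $2\ell$, respectively. Hence $w(K_{\rm TV})^2\le C\bar s\log(2n)$. By (4), $\rho_l^3\le\rho_{l-1}w(K_{\rm TV})^2/M$, and Theorem 5(b) gives the upper bound.

For $2\sqrt{s_1/n}\le\varepsilon\le1$, let $k=\lceil\bar s/\varepsilon^2\rceil$, so that $k\ell\le n$. Consider vectors that are constant on each of the first $k$ intervals of length $\ell$ and zero elsewhere. They satisfy
$$\|x\|_1\le\sqrt{k\ell}\,|x|,\qquad\|Dx\|_1\le2\sqrt{k/\ell}\,|x|.$$
Thus $K_{\rm TV}\cap\varepsilon\mathbb B$ contains a $k$-dimensional ball of radius $\sqrt{\bar s/(2k)}$, and $w(\varepsilon)^2\ge\bar s/\pi$.

Under the hypotheses, all the numbers $(\bar s/(\pi\Lambda m))^{\gamma_l}$ lie in this range of $\varepsilon$. Since $3\gamma_l=1+\gamma_{l-1}$, induction in (4) shows that they are lower bounds for $\rho_l(\Lambda m)$. Apply Theorem 5(c). □

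*Proof of Theorem 12:* With probability tending to one, Lemma 3(ii) holds and all columns have norm at most $\sqrt2$. Then $w(K_{\Phi,s})^2\le Cs\log n$. The upper bound follows from (4) and Theorem 5(a).

For the lower bound, apply Lemma 4 with $d=1$, $\alpha=1/2$ and $\eta=1/(10(L+1)H)$. Then $|Z_l|\le1/(L+1)$ and
$$\|W_l\|_1\le\sqrt{Hr_l}\,|W_l|\le\frac{\sqrt s}{L+1}.$$
Both indistinguishable signals lie in $K_{\Phi,s}$, and (3) completes the proof. □
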